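# A short proof of the distribution-free limit of change-point statistics for data with repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Chen showed that the weighted and difference edge-count statistics for data with repeated observations converge to independent, distribution-free Gaussian processes. We prove their theorems by one moment computation, carried out directly under the permutation distribution. Once both the edge weights and the group indicators are centred, the Cauchy–Schwarz inequality and an eigenvalue bound are the only estimates this computation needs. It covers the averaging and union approaches and the single change-point and changed-interval alternatives together, and it produces the covariance functions. Two of the eight original conditions are not needed.

## 1. Introduction

### 1.1. Background

Graph-based change-point tests examine the homogeneity of a sequence $y_1,\dots,y_n$ by counting the edges of a similarity graph on each side of a candidate split. When observations repeat, many graphs are equally good. Song and Chen (2020) resolved this by averaging over the optimal graphs or by taking their union.

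In both approaches the scan statistics are built from two standardized processes, $Z_w$ and $Z_d$. The main result of their paper, Theorems 4.5 and 4.11, is that these converge in finite-dimensional distributions to independent Gaussian processes, and to independent Gaussian fields for a changed interval. Their Theorems 4.6 and 4.12 give the covariance functions of the limiting processes.

### 1.2. Existing proofs for graph-based statistics

Song and Chen (2020) follow the technique of Chen and Zhang (2015). This replaces the permutation by independent bootstrap labels, applies Stein's method for locally dependent sums, and conditions on the group sizes to return to the permutation distribution. Averaging and union receive separate proofs. The means, variances and covariance functions require further combinatorial calculations.

The closest later work is Wu et al. (2026, Theorem 1). For general weighted graphs, they write the centred statistics as a quadratic and a linear form, which become martingales in the split point after rescaling. They obtain Gaussian convergence, with tightness and jointly for several graphs, when no eigenvalue and no centred degree dominates.

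A martingale argument must control random conditional variances, which here involve cubic polynomials in a sample drawn without replacement. Also, their theorem concerns a single change-point. The changed-interval limit does not follow by differencing, because the quadratic form is not additive over intervals. Our descriptions of these two proofs follow the papers' main texts; we have not examined their supplements.

### 1.3. Our contribution

We prove the theorems of Song and Chen by expanding one mixed moment and sorting its terms according to which indices coincide. The simplification comes from centring twice.

- Centring the weights makes the total weight of every coincidence pattern bounded.
- Centring the indicators, which then leaves the statistics unchanged, makes the expectation attached to a pattern tend to zero whenever some index occurs only once.

Hence the dependence created by permuting never has to be quantified, and convergence of a Riemann sum is enough. There is no auxiliary sampling scheme, conditioning, Stein bound, martingale or exact variance formula. The only outside results used are the method of moments and the formula for Gaussian moments. The order of time plays no role, so intervals need no extra work.

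Section 2 sets up the notation and Section 3 states the results. The complete proof is in Supplements A–C below.

## 2. Notations and related existing works

Suppose the observations take $K$ distinct values, called categories, with multiplicities $m_1,\dots,m_K$. Let $C_0$ be the similarity graph on the categories. Write $\mathcal V_u$ for the set of neighbours of $u$, and put
$$D_u=|\mathcal V_u|,\qquad M_u=\sum_{v\in\mathcal V_u}m_v .$$
Let $D_{u,2}$ be the number of edges of $C_0$ with an endpoint in $\mathcal V_u$.

Each approach corresponds to a symmetric $n\times n$ matrix $A=(a_{ij})$ with zero diagonal. For $i\ne j$ in categories $u$ and $v$, its entries are as follows.

| | $u=v$ | $(u,v)\in C_0$ | otherwise |
|---|---|---|---|
| Averaging | $2/m_u$ | $1/(m_um_v)$ | $0$ |
| Union | $1$ | $1$ | $0$ |

In the union approach, $A$ is the adjacency matrix of the union graph $\bar G$. In general, put $d_i=\sum_ja_{ij}$ and $\bar d=\sum_id_i/n$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $n\ge4$.

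Under the permutation null distribution, $A$ is fixed and observation $i$ is placed at time $\pi(i)$, where $\pi$ is a uniform permutation. Let $U_i=\pi(i)/n$. For an interval $I=(w_1,w_2]\subset(0,1]$ of length $0<|I|<1$, let $x_i=1_I(U_i)$. Thus $x_i=1$ exactly when $[nw_1]<\pi(i)\le[nw_2]$, where $[\cdot]$ is the integer part. The group size $t=\sum_ix_i$ is not random. Define
$$R_1=\tfrac12x^TAx,\qquad R_2=\tfrac12(\mathbf 1-x)^TA(\mathbf 1-x),$$
$$R_w=\frac{n-t-1}{n-2}R_1+\frac{t-1}{n-2}R_2,\qquad R_d=R_1-R_2 .$$
Let $Z_w(I)$ and $Z_d(I)$ be $R_w$ and $R_d$ standardized by their permutation means and variances.

The single change-point statistics at $[nw]$ correspond to $I=(0,w]$. The changed-interval statistics at $([nw_1],[nw_2])$ correspond to $I=(w_1,w_2]$ with $0<w_1<w_2<1$. Using time intervals $[t_1,t_2)$ in place of $(t_1,t_2]$ shifts $\pi$ cyclically by one place, which preserves its law. Exchanging the two groups only changes the sign of $Z_d$.

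We centre the degrees and the weights. With $\theta=n/(2n-2)$, put
$$c_i=d_i-\bar d,\qquad \alpha_i=\frac{d_i-\theta\bar d}{n-2},\qquad b_{ij}=a_{ij}-\alpha_i-\alpha_j\ \ (i\ne j),\qquad b_{ii}=0,$$
and write $c=(c_i)$ and $B=(b_{ij})$.

**Lemma 2.1.** *We have $c^T\mathbf 1=0$, $B\mathbf 1=0$ and $\|A-B\|_F\le4\|A\|$. Moreover,*
$$R_w-E(R_w)=\tfrac12x^TBx,\qquad R_d-E(R_d)=c^Tx.$$

The proof is a few lines of algebra, given in Supplement A. The displayed identities appear in Wu et al. (2026, §3.1). The centring is a Hoeffding-type decomposition; see Barbour and Eagleson (1986) and the $\mathcal U$-centring of Székely and Rizzo (2014).

Sorting permutation moments by coincidences of indices is also classical. It was used by Daniels (1944), Bloemena (1964) and Pham et al. (1989), and more recently by Huang and Sen (2022). Our passage from distinct to unrestricted indices is the usual Möbius inversion on partitions. Our repeated use of the Cauchy–Schwarz inequality is a simple form of the inequality of Finner (1992). Both steps are proved where they are used.

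## 3. Asymptotic distributions of the stochastic processes

### 3.1. Averaging and union approaches

For intervals $I$ and $J$ as above, define
$$f_I=\frac{1_I-|I|}{\{|I|(1-|I|)\}^{1/2}},\qquad 
\rho(I,J)=\int_0^1f_If_J=\frac{|I\cap J|-|I||J|}{\{|I|(1-|I|)\,|J|(1-|J|)\}^{1/2}} .$$
Both $\rho$ and $\rho^2$ are covariance functions, being the inner products of the functions $f_I$ and $f_I\otimes f_I$, respectively.

We write $\asymp$ for "of the same order". For the averaging approach, the hypotheses are Conditions 4.1–4.4 of Song and Chen (2020).

**Condition 3.1.** $|C_0|\asymp n$ and $\sum_{(u,v)\in C_0}(m_um_v)^{-1}\asymp n$.

**Condition 3.2.** $\sum_um_u(m_u+D_u)(M_u+D_{u,2})=o(n^{3/2})$.

**Condition 3.3.** $\sum_{(u,v)\in C_0}(m_u+m_v+D_u+D_v)\big(\sum_{w\in\mathcal V_u\cup\mathcal V_v}m_w+D_{u,2}+D_{v,2}\big)=o(n^{3/2})$.

**Condition 3.4.** $\sum_u(D_u-2)^2/(4m_u)-(|C_0|-K)^2/n\asymp n$.

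**Theorem 3.5.** *For the averaging approach, Conditions 3.1–3.4 imply the following as $n\to\infty$.*

1. *The processes $\{Z_w((0,w])\}$ and $\{Z_d((0,w])\}$, $0<w<1$, converge jointly in finite-dimensional distributions to independent centred Gaussian processes with covariance functions*
$$\rho_w^*(u,v)=\frac{(u\wedge v)\{1-(u\vee v)\}}{(u\vee v)\{1-(u\wedge v)\}},\qquad \rho_d^*(u,v)=\rho_w^*(u,v)^{1/2}.$$
2. *The fields $\{Z_w((w_1,w_2])\}$ and $\{Z_d((w_1,w_2])\}$, $0<w_1<w_2<1$, converge jointly in finite-dimensional distributions to independent centred Gaussian fields with covariance functions $\rho^2$ and $\rho$, respectively.*

For the union approach, the hypotheses are their Conditions 4.7–4.10.

**Condition 3.6.** $|\bar G|\asymp n$.

**Condition 3.7.** $\sum_um_u^3M_u\sum_{v\in\mathcal V_u}m_v(m_v+M_v)=o(n^{3/2})$.

**Condition 3.8.** $\sum_{(u,v)\in C_0}m_um_v(m_uM_u+m_vM_v)\sum_{w\in\mathcal V_u\cup\mathcal V_v}\sum_{y\in\mathcal V_w}m_w(m_w+m_y)=o(n^{3/2})$.

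**Condition 3.9.** $\sum_id_i^2-4|\bar G|^2/n\asymp n$.

**Theorem 3.10.** *For the union approach, Conditions 3.6–3.9 imply both conclusions of Theorem 3.5.*

The proofs are in Supplement C. They do not use Conditions 3.2 and 3.7.

*Remark 1.* Song and Chen write $O(n)$ where we write $\asymp n$. In this literature $O(\cdot)$ denotes the same order; see Chu and Chen (2019, §4.1) and Zhu and Chen (2021, §1.2). With upper bounds alone the theorems would be false. Indeed, if every $m_u=1$ and $C_0$ is a path, all the upper bounds hold, but $R_d$ depends only on the groups of the two end nodes and takes at most three values.

*Remark 2.* Following Zhang and Chen (2017), we exclude $u$ from $\mathcal V_u$. Including it in the sums over $\mathcal V_u$ only enlarges the left-hand sides of the conditions, so that reading is covered too. On that reading, if $C_0$ has no isolated node, even the lower bounds in Conditions 3.1 and 3.6 can be omitted. This side point is checked in Supplement D.

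### 3.2. General weights

Both theorems follow from one statement about an arbitrary sequence of symmetric matrices $A$ with zero diagonal.

**Theorem 3.11.** *Suppose that $B\ne0$ and $c\ne0$ for large $n$, and that*
$$\varepsilon_n=\max\left(\frac{\|B\|}{\|B\|_F},\ \frac{\max_i|c_i|}{\|c\|}\right)\to0 .$$
*Then $\{Z_w(I)\}$ and $\{Z_d(I)\}$, indexed by all intervals $I=(w_1,w_2]\subset(0,1]$ with $0<|I|<1$, converge jointly in finite-dimensional distributions to independent centred Gaussian fields with covariance functions $\rho^2$ and $\rho$, respectively.*

The proof is the moment computation in Supplement B. The hypothesis is (C1)–(C2) of Wu et al. (2026) for one graph. Its two parts go back to de Jong (1987) for quadratic forms and Hájek (1960) for sampling without replacement.

## 4. Discussion

The proof explains the form of the limit. A linear factor carries one index and a quadratic factor carries two, and only terms that pair factors of the same kind survive. This gives the independence of the two limits, the relation $\rho_w^*=(\rho_d^*)^2$, and the disappearance of the graph.

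Song and Chen expected that their conditions could be relaxed. Supplement C shows that, for either approach, it suffices that $\max_id_i$ be of smaller order than both $\|A\|_F$ and $\|c\|$. Like their theorems, the results here concern finite-dimensional distributions. We do not address tightness or the accuracy of the tail approximations.

## Supplement A. Proof of Lemma 2.1

Clearly $c^T\mathbf 1=0$. Since $\sum_j\alpha_j=n(1-\theta)\bar d/(n-2)=\theta\bar d$, the $i$th row sum of $B$ is
$$d_i-(n-2)\alpha_i-\sum_j\alpha_j=0.$$
Next, $(n-2)\alpha=c+(1-\theta)\bar d\,\mathbf 1$ and $A\mathbf 1=c+\bar d\,\mathbf 1$, where $c\perp\mathbf 1$ and $0<\theta<1$. Hence $(n-2)\|\alpha\|\le\|A\mathbf 1\|\le n^{1/2}\|A\|$, and
$$\|A-B\|_F\le2n^{1/2}\|\alpha\|\le\frac{2n}{n-2}\|A\|\le4\|A\|.$$

Substituting $a_{ij}=b_{ij}+\alpha_i+\alpha_j$ for $i\ne j$ and using $B\mathbf 1=0$ gives
$$R_1=\tfrac12x^TBx+(t-1)\alpha^Tx,\qquad R_2=\tfrac12x^TBx+(n-t-1)\alpha^T(\mathbf 1-x).$$
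The terms in $\alpha^Tx$ cancel in $R_w$, so $R_w-\frac12x^TBx$ is constant. Directly from the definitions,
$$R_d=\mathbf 1^TAx-\tfrac12\mathbf 1^TA\mathbf 1=c^Tx+(t-n/2)\bar d.$$
Finally, exchangeability gives $E(x^TBx)=E(x_1x_2)\sum_{i\ne j}b_{ij}=0$ and $E(c^Tx)=E(x_1)\sum_ic_i=0$. ∎

## Supplement B. Proof of Theorem 3.11

Rescale $B$ and $c$ separately so that $\|B\|_F=\|c\|=1$, and put
$$Q(I)=2^{-1/2}\sum_{i,j}b_{ij}f_I(U_i)f_I(U_j),\qquad L(I)=\sum_ic_if_I(U_i).$$
Because $B\mathbf 1=0$ and $c^T\mathbf 1=0$, these are positive multiples of $x^TBx$ and $c^Tx$. By Lemma 2.1,
$$Z_w(I)=\frac{Q(I)}{\{E\,Q(I)^2\}^{1/2}},\qquad Z_d(I)=\frac{L(I)}{\{E\,L(I)^2\}^{1/2}}. \tag{1}$$
Fix intervals $I_1,\dots,I_r$, with repetitions allowed, and $0\le q\le r$. We find the limit of $E(X)$ for
$$X=Q(I_1)\cdots Q(I_q)\,L(I_{q+1})\cdots L(I_r).$$

**Step 1: expansion.** Multiplying out $X$ gives two index positions for each $Q$ and one for each $L$. Record which positions carry equal indices by a partition $P$ of the positions. Since $b_{ii}=0$, we need only the partitions that separate the two positions of every $Q$. Call these *patterns*. They form a finite set that does not depend on $n$.

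Draw a pattern as a multigraph whose nodes are its blocks. Each $Q$ is an edge between two different nodes, and each $L$ is a mark on one node. The *degree* of a node is the size of its block, so it counts both edges and marks.

If the nodes are $1,\dots,k$, give an assignment $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$ the weight
$$\prod_{\text{edges }vv'}b_{i_vi_{v'}}\prod_{\text{marks, at }v}c_{i_v}.$$
Let $T_P$ be the total weight of all assignments, and $S_P$ the total weight of those with distinct entries. Let $g_v$ be the product of the functions $f_{I_l}$ attached to the positions in node $v$. By exchangeability,
$$E(X)=2^{-q/2}\sum_PS_P\,E\prod_{v=1}^kg_v(U_v). \tag{2}$$

The last expectation is the average of $\prod_vg_v(j_v/n)$ over all $k$-tuples of distinct elements of $\{1,\dots,n\}$. The $g_v$ are fixed step functions, and the proportion of $k$-tuples with a repeated entry tends to zero. Therefore
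$$E\prod_vg_v(U_v)\to\mu_P:=\prod_v\int_0^1g_v. \tag{3}$$
Since $\int_0^1f_I=0$, we have $\mu_P=0$ whenever $P$ has a node of degree one.

**Step 2: the unrestricted sums.** Call $P$ a *pairing* if each connected component is either a single node with exactly two marks, or two unmarked nodes joined by exactly two edges. We claim that
$$T_P=1\ \text{ if $P$ is a pairing},\qquad T_P\to0\ \text{ otherwise}. \tag{4}$$
The sum $T_P$ factors over components, so we may assume that $P$ is connected. There are three cases.

*(i) Some node has degree one.* Summing first over its index produces a row sum of $B$ or $\sum_ic_i$. Thus $T_P=0$.

*(ii) Every node has degree two.* Then $P$ is an unmarked cycle with $h\ge2$ edges, or a path with $h\ge0$ edges and a mark at each end. Accordingly, $T_P=\operatorname{tr}(B^h)$ or $T_P=c^TB^hc$. The cycle with $h=2$ and the path with $h=0$ are the pairings, and both give $1$. The others tend to zero, because
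$$|\operatorname{tr}(B^h)|\le\|B\|^{h-2}\|B\|_F^2\le\varepsilon_n^{h-2},\qquad |c^TB^hc|\le\varepsilon_n^h .$$

*(iii) All degrees are at least two, and some node $v$ has degree $h\ge3$.* For $p\ge2$,
$$\sum_j\prod_{l=1}^p|z_{lj}|\le\prod_{l=1}^p\Big(\sum_jz_{lj}^2\Big)^{1/2}. \tag{5}$$
To see this, apply the Cauchy–Schwarz inequality to two factors and bound each remaining factor by its Euclidean norm.

Fix $i_v=i$, take absolute values, and sum out the other indices one at a time by (5). Each step replaces every factor containing that index by its Euclidean norm in that index. Every remaining index still occurs in at least two different factors, so (5) continues to apply.

At the end, each factor not incident to $v$ has become $\|B\|_F=1$ or $\|c\|=1$. Each of the $h$ factors at $v$ is at most
$$s_i=\max\Big\{|c_i|,\ \Big(\sum_jb_{ij}^2\Big)^{1/2}\Big\}.$$
A row of $B$ has norm at most $\|B\|$, so $s_i\le\varepsilon_n$. Also $\sum_is_i^2\le2$. Hence
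$$|T_P|\le\sum_is_i^h\le2\varepsilon_n^{h-2}\to0,$$
which completes the proof of (4).

**Step 3: the limit.** Write $P'>P$ if $P'\neq P$ is a pattern obtained by merging nodes of $P$. Sorting assignments by their equal entries gives $T_P=S_P+\sum_{P'>P}S_{P'}$. By induction on the number of nodes,
$$S_P=T_P+\sum_{P'>P}\kappa(P,P')\,T_{P'}, \tag{6}$$
with integers $\kappa(P,P')$ that do not depend on $n$.

By (4) and (6), every $S_P$ is bounded. By (3), the patterns with a node of degree one therefore contribute $o(1)$ to (2).

If $P$ has no node of degree one, every $P'>P$ has a node of degree at least four and so is not a pairing. Then (4) and (6) give $S_P=T_P+o(1)$. Consequently,
$$E(X)\to2^{-q/2}\sum_{\text{pairings }P}\mu_P .$$

A pairing matches the $Q$ factors among themselves and the $L$ factors among themselves. The positions of two matched $Q$ factors can be aligned in two ways, and these choices cancel the factor $2^{-q/2}$. Thus
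$$E(X)\to\Big\{\sum_{\mathcal M}\prod_{\{l,l'\}\in\mathcal M}\rho(I_l,I_{l'})^2\Big\}\Big\{\sum_{\mathcal M'}\prod_{\{l,l'\}\in\mathcal M'}\rho(I_l,I_{l'})\Big\}, \tag{7}$$
where $\mathcal M$ and $\mathcal M'$ range over the perfect matchings of $\{1,\dots,q\}$ and $\{q+1,\dots,r\}$. A set of odd size has none, and the empty set has one.

The mean of a product of centred jointly Gaussian variables is the sum, over perfect matchings, of the products of the matched covariances (Isserlis, 1918). So the limit in (7) is the corresponding mixed moment of two independent centred Gaussian fields with covariances $\rho^2$ and $\rho$.

Convergence of all mixed moments to those of a Gaussian vector implies convergence in distribution (Billingsley, 1995, Theorems 29.4 and 30.2). Hence $(Q,L)$ has the stated limit. In particular, (7) gives $E\,Q(I)^2\to1$ and $E\,L(I)^2\to1$. By (1), $Z_w(I)$ and $Z_d(I)$ are well defined for large $n$ and have the same joint limit. ∎

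## Supplement C. Proofs of Theorems 3.5 and 3.10

Let $\Delta=\max_id_i$. It is enough to show that
$$\Delta=o(\|A\|_F),\qquad \Delta=o(\|c\|). \tag{8}$$
Indeed, $A$ is symmetric with nonnegative entries, so $\|A\|\le\Delta$ and $|c_i|\le\Delta$. Lemma 2.1 gives
$$\|B\|\le5\|A\|,\qquad \|B\|_F\ge\|A\|_F-4\|A\|. \tag{9}$$
Thus (8) implies $\varepsilon_n\to0$, and Theorem 3.11 gives both conclusions. The covariances in the first conclusion follow because, for $u\le v$,
$$\rho((0,u],(0,v])=\left\{\frac{u(1-v)}{v(1-u)}\right\}^{1/2}.$$
For each approach, we verify (8) by showing that $\Delta=o(n^{1/2})$ and that $\|A\|_F^2$ and $\|c\|^2$ are at least of order $n$.

**Averaging.** We have $\|A\|_F^2\ge2\sum_{(u,v)\in C_0}(m_um_v)^{-1}$, which has order $n$ by Condition 3.1. For $i$ in category $u$,
$$d_i=\frac{2(m_u-1)+D_u}{m_u}=2+\frac{D_u-2}{m_u}.$$
Therefore, by Condition 3.4,
$$\|c\|^2=\sum_i(d_i-2)^2-\frac1n\Big\{\sum_i(d_i-2)\Big\}^2=\sum_u\frac{(D_u-2)^2}{m_u}-\frac{4(|C_0|-K)^2}{n}\asymp n.$$
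Since $D_{u,2}\ge D_u$, each of the $D_u$ edges at $u$ contributes at least $D_u^2$ to the sum in Condition 3.3. Hence $\max_uD_u^3=o(n^{3/2})$, and $\Delta\le2+\max_uD_u=o(n^{1/2})$.

**Union.** Conditions 3.6 and 3.9 state that $\|A\|_F^2=2|\bar G|\asymp n$ and $\|c\|^2\asymp n$. For $i$ in category $u$, we have $d_i=m_u-1+M_u$. First,
$$m_u(m_u-1)^2\le\sum_id_i^2=\|c\|^2+4|\bar G|^2/n\asymp n,$$
so $\max_um_u=o(n^{1/2})$.

Second, keep only $w\in\mathcal V_u$ and $y=u$ in the inner sums of Condition 3.8. The edge $(u,v)$ then contributes at least $m_vM_u^2$, so the edges at $u$ together contribute at least $M_u^3$. Hence $\max_uM_u=o(n^{1/2})$, and $\Delta=o(n^{1/2})$. ∎

## Supplement D. Details for Remark 2

This supplement is not needed for the theorems as stated. Suppose that $C_0$ has no isolated node, that the sums over $\mathcal V_u$ in the conditions include $u$, and that Conditions 3.1 and 3.6 are only upper bounds.

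For the union approach, $|\bar G|\ge n/2$, so nothing changes. For averaging, Supplement C still gives $\max_i|c_i|=o(\|c\|)$. By (9), it remains to show that $\|A\|=o(\|A\|_F)$. Condition 3.2 now implies
$$\sum_um_u^2(m_u+D_u)=o(n^{3/2}),\qquad \sum_uD_uD_{u,2}=o(n^{3/2}).$$

For $i$ in category $u$, put $k_i=m_u$ if $m_u\ge2$. Otherwise put $k_i=m_v$ for some neighbour $v$ of $u$. Then $\sum_ja_{ij}^2\ge1/k_i$ and $\sum_ik_i^2\le\sum_um_u^2(m_u+D_u)$. Jensen's inequality gives $\|A\|_F^2\ge n^{3/2}(\sum_ik_i^2)^{-1/2}$, so $\|A\|_F/n^{3/8}\to\infty$.

The within-category part of $A$ has norm at most $2$. The rest is $HCH^T$, where $C$ is the adjacency matrix of $C_0$, and $H_{iu}=1/m_u$ if $i$ is in category $u$ and zero otherwise. Here $\|H\|\le1$. A closed walk of length four is determined by its first three steps, so
$$\|C\|^4\le\operatorname{tr}(C^4)\le\sum_{u,v}C_{uv}D_uD_v\le2\sum_uD_uD_{u,2}=o(n^{3/2}).$$
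Thus $\|A\|=o(n^{3/8})$, as required. ∎
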